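# One More Reward Can Make Reinforcement Learning Exponentially Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

A task can often be described by several reward functions, and an agent that receives $m$ of them may learn faster. Existing guarantees attribute the gain to larger action gaps, but averaging the rewards recovers those guarantees up to a factor $m^2$. We show that the true gain can be exponential. For every fixed $m\ge2$, we give MDPs of horizon $H$ with $m$ rewards on which a general-purpose algorithm has regret polynomial in $H$ and $\ln T$. Any $m-1$ rewards that encode the same task, however they are designed, force every correct learner to incur regret $2^{\Omega(H)}$. The reason is that rewards which agree on an optimal policy let the agent ignore every region that any one of them rules out. We turn this into an optimistic algorithm for stochastic MDPs and general model classes. Its regret is governed by the coverability $C$ of the remaining region and the margin $\kappa$ by which the rest is ruled out. For fixed $m$ and $H$, the minimax regret is $\kappa^{-(m+1)/2}\sqrt{CT}$ up to logarithmic factors.

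## 1. Introduction

A designer with several reasonable rewards for a task can merge them into one, or hand all of them to the agent. Dann, Mansour and Mohri (2023) asked whether the second option leads to faster learning. They showed that, when the rewards share an optimal policy, action elimination pays at each state-action pair only for the largest gap among the rewards.

This leaves open whether multiple rewards do much that one reward cannot. The average of $m$ agreeing rewards has gaps at least $1/m$ times the largest gap. The regret under any one reward is at most $m$ times the regret under the average. So the single-reward bound for the average is within $m^2$ of the multi-reward bound, which for two rewards is a constant.

Agreement has a second effect that gaps do not capture. Suppose a courier knows a route that takes 30 minutes and costs 3 euros. The road north begins with a free 40-minute ferry. The road south begins with a short bridge that costs 4 euros. Behind each lies a large unmapped district. If she is told that one route is both fastest and cheapest, she need not enter either district. Yet under any exchange rate between time and money, at least one district might hide a better route and has to be searched.

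Exploiting this in general is harder, because the agent starts with no good route to compare against. With one reward, optimism solves that problem: the agent examines the most promising option first. With several rewards, the options are only partially ordered, and the point in this order that separates relevant from irrelevant options is unknown. Our contributions are:

- We prove that $m$ rewards can be exponentially more efficient than **any** $m-1$ rewards that encode the same task (Theorem 3). The competing rewards may be arbitrary functions of the trajectory, and the lower bound is information-theoretic.
- We give an optimistic multi-reward algorithm whose regret is governed by the region that no reward rules out (Theorem 1). It does not need to know this region or which rewards delimit it. It works with any finite model class, and so addresses the questions on optimism and function approximation raised by Dann et al.
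- We determine the price of not knowing the optimal value vector. The optimal exponent of $1/\kappa$ in the regret is exactly $(m+1)/2$ (Theorem 2).

## 2. Related Work

The closest work is Dann et al. (2023). Their MDP bound sums over all state-action pairs. Their comparison with single rewards is between upper bounds and gives a factor linear in $m$. Guan and Xu (2026) show that Pareto regret in bandits is also governed by the largest gap, and Efroni et al. (2025) exploit the curvature of convex objectives that share a minimizer. Chen and Zhang (2026) learn a separate policy for each reward at a logarithmic overhead over the single-reward minimax rate. We know of no earlier lower bound that separates multiple rewards from all single rewards for a task.

Pruning by optimistic bounds is classical in deterministic search. It underlies the optimality of A\* (Dechter & Pearl, 1985), and multi-objective search prunes by dominance (Stewart & White, 1991; Skyler et al., 2024). In single-reward RL, Gupta et al. (2022) use a given approximation of the value function to prune states, and Chen et al. (2024) obtain regret that depends only on the reachable states. For $m=1$, our upper bound is the same pruning principle. The new content concerns $m\ge2$.

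We borrow several tools. Coverability and its potential argument are due to Xie et al. (2023). Our likelihood confidence sets follow Liu et al. (2023). Rounding a Pareto front to a grid is from Papadimitriou and Yannakakis (2000). Bounding each episode's regret by the information it yields follows Russo and Van Roy (2016). The term "envelope" is from Dean et al. (1995), and the lottery argument in Theorem 3 is inspired by Harsanyi (1955).

## 3. Setup and Notation

### 3.1. MDPs with Multiple Rewards

We consider episodic MDPs with $S$ states, split into layers $\mathcal X_1,\dots,\mathcal X_H$, and at most $A$ actions per state. We write $z=(x,a)$ for a state-action pair. As in Dann et al., the $m$ rewards are known and the transition kernel $P$ is unknown.

We express rewards as cost vectors $c(z)\in\mathbb R_{\ge0}^m$. They are scaled so that each coordinate sums to at most $1$ along any sequence of one pair per layer. Rewards $r^i\in[0,1]$ correspond to $c^i=(1-r^i)/H$. Inequalities between vectors are coordinatewise.

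Let $\Pi$ be the set of deterministic Markov policies. For a kernel $Q$, let $J_Q(x,\pi)\in[0,1]^m$ be the expected total cost from $x$, and let $J_Q^\star(x)$ be its coordinatewise minimum over $\Pi$. The *max-gap* of a policy is
$$\Delta_Q(x,\pi)=\max_{i\in[m]}\big(J^i_Q(x,\pi)-J^{\star,i}_Q(x)\big).$$
We drop the subscript when $Q=P$.

In each of $T\ge3$ episodes, the agent sees an initial state $x_t\in\mathcal X_1$, which may depend arbitrarily on the past. It then picks $\pi_t$ and observes a trajectory. We study
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Delta(x_t,\pi_t),$$
which bounds the regret under every reward simultaneously.

**Assumption 1.** For a known $\varepsilon\ge0$, every $x\in\mathcal X_1$ has a policy $\pi$ with $\Delta(x,\pi)\le\varepsilon$.

### 3.2. Model Classes

The agent knows a class $\mathcal P\ni P$ and keeps a confidence set $\mathcal P_t$ built from the episodes before $t$. We treat two cases. For a set $K$ of pairs, $\beta_K$ measures the cost of estimation on $K$.

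- **Finite class.** Let $\ell=\ln(3|\mathcal P|T)$. The set $\mathcal P_t$ contains the models whose log-likelihood is within $\ell$ of the maximum. Put $\beta_K=8H\ell$.
- **Tabular class.** Here $\mathcal P$ contains all kernels and $\ell=\ln(2SAT)$. Let $n_t(z)$ be the visit count and $\widehat P_t$ the empirical kernel. The set $\mathcal P_t$ contains the $Q$ with $\widehat P_t(B|z)-Q(B|z)\le\sqrt{|B|\ell/n_t(z)}$ for all visited $z$ and all sets $B$ of states. Put $\beta_K=10b|K|\ell$, where $b\ge1$ bounds the support size of $P(\cdot|z)$ for $z\in K$.

## 4. Multi-Reward Optimism in MDPs

We first say what it means for the rewards to rule out everything outside a set $K$ of pairs. Let $\varphi^i(z)\ge c^i(z)$ be the least expected cost $i$ from $z$ onward, over all models in $\mathcal P$ and all policies.

A trajectory *exits* at its first pair $z$ outside $K$. Its *score* is then the cost accumulated before $z$, plus $\varphi(z)$. The score of a trajectory that never exits is its total cost. Let $J_K(x,\pi)$ be the expected score and $p_K(x,\pi)$ the exit probability, both under $P$.

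**Definition 1.** Let $\varnothing\ne I\subseteq[m]$ and $\kappa\in\{1,\frac12,\frac14,\dots\}$. The set $K$ is an *$(I,\kappa)$-envelope* if, for all $x\in\mathcal X_1$ and $\pi\in\Pi$,
$$\kappa\,p_K(x,\pi)\le\varepsilon+\max_{i\in I}\big(J_K^i(x,\pi)-J^{\star,i}(x)\big)_+ .$$

In words, a policy that exits is suboptimal under some reward, even if everything goes as well as possible after the exit. That reward may change with the policy and the initial state. The set of all pairs is always an envelope.

For $z\in K$, let $\mu(z)$ be the largest probability under $P$, over initial states and policies, of visiting $z$ before exiting. The *coverability* of $K$ is $C_K=\sum_{z\in K}\mu(z)\le|K|$.

Our algorithm works with *hypotheses*. In episode $t$, these are the elements of
$$\mathcal F=\{(Q,\pi)\in\mathcal P_t\times\Pi:\ \Delta_Q(x_t,\pi)\le\varepsilon\}.$$
A hypothesis $f=(Q,\pi_f)$ has a *promised cost* and a *width*,
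$$v_f=J_Q(x_t,\pi_f),\qquad w_f=\max_{Q'\in\mathcal P_t}\|J_{Q'}(x_t,\pi_f)-v_f\|_\infty .$$
Ideally we would play a wide hypothesis with $v_f\le J^\star(x_t)$. Since $J^\star$ is unknown, the algorithm samples from a discretized Pareto front of the promised costs, at each scale of width.

> **Algorithm 1: Pareto Optimism**
>
> **Input:** $\varepsilon$ and a distribution $\nu$ over pairs $(I,\kappa)$.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$ and form $\mathcal F$. If it is empty, play any policy. Otherwise let $W=\max_{f\in\mathcal F}w_f$.
> 2. Draw $(I,\kappa)\sim\nu$. Set $L=\log_2(8/\kappa)$, $n=17/\kappa$ and $N=Ln^{|I|-1}$.
> 3. For $j=0,\dots,L-1$, let $W_j=2^{-j}W$. *Level* $j$ consists of the $f$ with $\max\{W_j/2,\varepsilon\}<w_f\le W_j$. The *label* of such an $f$ is $\big(\lfloor 8v_f^i/(\kappa W_j)\rfloor\big)_{i\in I}$.
> 4. Form a list with one hypothesis for each Pareto-minimal label of each level.
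> 5. Play the policy of each listed hypothesis with probability $1/N$. With the remaining probability, play that of a hypothesis of least width.

Lemma 1 shows that the list has at most $N$ entries. The *default* $\nu$ draws $k\in[m]$ with probability proportional to $2^{-k}$, and then a uniform set $I$ of size $k$. Independently, it draws $\kappa=2^{-j}$, $j\ge0$, with probability $\frac1{(j+1)(j+2)}$.

**Theorem 1.** *Suppose Assumption 1 holds, and run Algorithm 1 with the default $\nu$. For every $(I,\kappa)$-envelope $K$, with $k=|I|$,*
$$\mathbb E\,\mathrm{Reg}(T)=O\Big(1+\sqrt{\Gamma C_K\beta_KT\ln T}+\frac{T\varepsilon}{\kappa^2}\Big),\qquad \Gamma=\binom mk\frac{34^k\log_2^3(8/\kappa)}{\kappa^{k+3}}.$$
*If $\varepsilon=0$ and $\Delta_{\min}$ is the smallest nonzero max-gap, then also*
$$\mathbb E\,\mathrm{Reg}(T)=O\Big(1+\frac{\Gamma C_K\beta_K\ln T}{\Delta_{\min}}\Big).$$
*If $K$ is the set of all pairs, both bounds hold with $\Gamma=12$ and $\kappa=1$.*

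The part of the MDP outside $K$ enters only through $\ln|\mathcal P|$ or $\ln(SA)$. The algorithm is not told $K$, $I$ or $\kappa$, so it competes with the best choice of all three.

Taking $K$ to be all pairs gives a max-gap bound under function approximation with no dependence on $m$. Taking $k=1$ shows that the algorithm prunes as much as the best individual reward, at a price polynomial in $m$ and $1/\kappa$. The exponential gains come from $k\ge2$.

### 4.1. Illustrative Example

Say that a learner *solves* a tuple of rewards in $T$ episodes if the following holds. On every deterministic kernel where these rewards have a common optimal policy, it plays such a policy in at least $T/2$ episodes in expectation. This is a weak correctness requirement. Exhaustive exploration meets it once $T\ge2SA$.

Consider the tabular class with $\varepsilon=0$, and a deterministic MDP whose reachable part is a tree. Suppose the state space also contains an unreachable chain of zero-cost states. Let $g(z)$ be the cost of the path up to and including $z$, and put
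$$K_\gamma=\bigcap_{i=1}^m\{z:\ g^i(z)<J^{\star,i}+\gamma\}.$$

By definition, $K_\kappa$ is an $([m],\kappa)$-envelope. Conversely, any learner that solves the $m$ rewards tries each $z\in K_0$ with probability at least $1/2$. Indeed, redirecting $z$ to the free chain makes the path through $z$ strictly best for all rewards, and this change is invisible until $z$ is tried.

So, up to the margin, the region that must be explored is the intersection of the regions that the individual rewards require.

### 4.2. What Is the Price of a Small Margin?

The factor $\Gamma$ grows exponentially with the number of rewards that delimit the envelope. This is unavoidable, and when $\kappa$ is known we can identify the exponent.

**Theorem 2.** *Let $m\ge2$.*

*(a) Under Assumption 1, let $\nu$ be the point mass on $([m],\kappa)$. For every $([m],\kappa)$-envelope $K$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}(T)=O\Big(1+m\,17^{m/2}\,\kappa^{-\frac{m+1}2}\sqrt{C_K\beta_KT\ln T\,\ln(8/\kappa)}+\frac{mT\varepsilon}\kappa\Big).$$

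*(b) Let $\kappa\le1/16$ be a power of two, $C\ge8$ and $T\ge C\kappa^{-(m+5)}$. There are costs and a class of at most $T^2$ kernels, with $H=4$, such that every kernel satisfies Assumption 1 with $\varepsilon=0$ and has an $([m],\kappa)$-envelope with $C_K\le C$. Every learner has, on some kernel in the class,*
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{2^{-(m+9)}}{\sqrt m}\,\kappa^{-\frac{m+1}2}\sqrt{CT}.$$

In part (b) we have $\beta_K=O(\ln T)$, so the two bounds match up to $2^{O(m)}$ and logarithms. Each further reward thus costs a factor of order $\kappa^{-1/2}$. The next section shows that it can save a factor exponential in $H$.

## 5. Multiple Rewards versus Fewer Rewards

We now compare $m$ given rewards with anything that a designer could supply in their place. Some restriction on the designer is needed. One who knows the optimal policy can reward exactly its actions, and then nothing is left to learn. We ask only that the replacement describe the same task whatever the unknown dynamics turn out to be.

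**Definition 2.** A kernel is *aligned* if the $m$ given costs have the same optimal actions in every state. Let $r^1,\dots,r^k$ be arbitrary real functions of the trajectory. They *encode the task* if, under every aligned kernel, some policy maximizes all their expectations, and every such policy is optimal for the given costs.

Examples are any nonempty subset of the given rewards, any convex combinations of them, and their potential-based shapings (Ng et al., 1999). The individual $r^j$ may also be partial hints that determine the task only together.

**Theorem 3.** *For all $m\ge2$ and $H\ge4$, there are $m$ costs on a state space with one initial state, $S\le m2^H$ and $A=m+1$, and aligned deterministic kernels $P_1,\dots,P_m$, with the following properties.*

*(a) On every $P_\sigma$, Algorithm 1 with the tabular class, $\varepsilon=0$ and the default $\nu$ has*
$$\mathbb E\,\mathrm{Reg}(T)\le2^{O(m)}H^2(H+\ln T)\ln T .$$

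*(b) For any $m-1$ rewards that encode the task, there is a $\sigma$ such that every learner that solves these rewards in $T$ episodes has expected regret at least $2^{H-7}$ on $P_\sigma$, under each of the given costs.*

For $m=2$, two rewards are exponentially more efficient than every single reward for the task.

Both sides meet the same standard of correctness. In this construction, nonzero max-gaps under deterministic kernels are at least $1/8$. So Theorem 1, with $K$ the set of all pairs, shows that Algorithm 1 solves the $m$ given rewards once $T$ exceeds a polynomial in $SA$. At such a $T$ and for fixed $m$, the comparison is $O(H^4)$ against $2^{H-7}$.

For linear combinations chosen in advance, a separation holds from the first episode and needs no correctness requirement.

**Proposition 4.** *For all $m,A\ge2$, there is a distribution over aligned MDPs with $H=2$ and $A$ actions, on each of which Algorithm 1, run as in Theorem 3, has expected regret at most $2^{O(m)}\ln^2(AT)$. For every $M\in\mathbb R^{(m-1)\times m}$, every learner that is given $Mc$ instead of $c$ has expected regret at least $T/10$ for all $T\le A/(2\cdot5^m)$. This holds even if the learner knows the distribution.*

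## 6. Conclusion

Rewards that agree can shrink the region an agent has to explore, and this effect cannot in general be reproduced with fewer rewards. We gave an optimistic algorithm that exploits it, with the optimal dependence on the margin.

Our results are statistical: Algorithm 1 optimizes over a confidence set, and we do not claim that it is computationally efficient. Our logarithmic bound uses the smallest policy gap, so it does not subsume the per-pair bound of Dann et al. Finally, envelopes use agreement only at initial states. If randomness spreads one policy over many exits that different rewards object to, the excess costs can cancel, and the envelope must then be larger. How much more can be pruned under agreement at every state remains open.

## A. Proofs of the Upper Bounds

Fix an envelope $K$. A *stopped trajectory* is a trajectory cut off just after its exit pair, if it has one. In episode $t$, let $\zeta(\pi)$ be the largest total variation distance, over $Q\in\mathcal P_t$, between the laws of the stopped trajectory of $\pi$ from $x_t$ under $Q$ and under $P$. This measures model error inside $K$ only. Write $\zeta_t=\zeta(\pi_t)$.

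For $z\in K$, let $d_t(z)$ be the probability under $P$ that $\pi_t$, started at $x_t$, visits $z$ before exiting. Put $D_t(z)=\sum_{t'<t}d_{t'}(z)$ and $\delta_Q(z)=\mathrm{TV}(P(\cdot|z),Q(\cdot|z))$, with $\delta_Q=0$ in the last layer. Define the event
$$\mathcal E_t=\Big\{P\in\mathcal P_t\ \text{ and }\ \sum_{z\in K}D_t(z)\delta_Q(z)^2\le\beta_K\ \text{ for all }Q\in\mathcal P_t\Big\}.$$
It is determined before episode $t$. We write $\mathbb E_t$ for expectation over the algorithm's randomness in episode $t$, given the past and $x_t$. We suppress $x_t$ from the notation.

On $\mathcal E_t$, Assumption 1 provides a true hypothesis $f^\circ=(P,\pi^\circ)\in\mathcal F$. Let $v^\circ$ and $w^\circ$ be its promised cost and width, and put $s=w^\circ+3\varepsilon$. For a pair $(I,\kappa)$ for which $K$ is an envelope, put
$$u_f=\varepsilon+\max_{i\in I}(v_f^i-J^{\star,i})_+ .$$
Call $f$ *informative* if $u_f\le\kappa w_f/2$. Let $Z_I$ be the largest $\zeta(\pi_f)$ on the list built for $(I,\kappa)$, or $0$ if that list is empty. The lemmas used below are proved in Section A.3.

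### A.1. Proof of Theorem 1

Let $\mathcal I$ be a family of sets of size $k$ such that $K$ is an $(I,\kappa)$-envelope for each $I\in\mathcal I$. Let $\lambda=\nu(\mathcal I\times\{\kappa\})$, and let $L,N$ be the values for these $k$ and $\kappa$.

On $\mathcal E_t$, Lemmas 1 and 3 give, for every $f\in\mathcal F$ and $I\in\mathcal I$,
$$\Delta(\pi_f)\le W+s\le(95\varepsilon+60Z_I)/\kappa^2 .$$
This applies to $\pi_t$, whichever pair the algorithm draws. When it draws $(I,\kappa)$, it plays each listed hypothesis with probability at least $1/N$. Hence $\mathbb E_t\zeta_t^2\ge(\lambda/N)\min_{I\in\mathcal I}Z_I^2$, and on $\mathcal E_t$
$$\Delta(\pi_t)\le\frac{95\varepsilon}{\kappa^2}+60\sqrt{\frac N{\lambda\kappa^4}\,\mathbb E_t\zeta_t^2}.\tag{1}$$

For $\mathcal I=\{I\}$, the default $\nu$ has $1/\lambda\le2^k\binom mkL^2$, so $N/(\lambda\kappa^4)\le\Gamma$. If $K$ contains all pairs, take $\kappa=1$ and let $\mathcal I$ be all singletons. Then $N=3$ and $\lambda\ge1/4$, so the ratio is at most $12$.

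By Lemma 4, episodes in which $\mathcal E_t$ fails contribute at most $1$ to the expected regret. Summing (1) over the others, and applying Cauchy–Schwarz and Lemma 5, gives the first bound.

If $\varepsilon=0$, then (1) gives
$$\Delta(\pi_t)\le\frac{\Delta(\pi_t)^2}{\Delta_{\min}}\le\frac{3600\,\Gamma\,\mathbb E_t\zeta_t^2}{\Delta_{\min}}$$
on $\mathcal E_t$. Lemma 5 then gives the second bound. ∎

### A.2. Proof of Theorem 2(a)

Work on $\mathcal E_t$. By Lemma 1, a listed $f$ has max-gap at most $s+w_f$, and the narrowest hypothesis has max-gap at most $2s$. Therefore
$$\mathbb E_t\Delta(\pi_t)\le2s+\frac1N\sum_{f\text{ listed}}w_f .$$
By Lemma 2, informative hypotheses contribute at most $6\,\mathbb E_t\zeta_t/\kappa$ to the last term. Hypotheses with $w_f<2\varepsilon/\kappa$ contribute at most $2\varepsilon/\kappa$.

The remaining hypotheses lie in thin slabs of the Pareto front. Let $f$ be one of them, in level $j$. Then
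$$\varepsilon\le\kappa w_f/2<u_f\le s .$$
It follows that $v_f^i\in(J^{\star,i},J^{\star,i}+s]$ for some $i$, and that $8s/(\kappa W_j)>2$. The $i$-th label coordinate of such an $f$ therefore takes at most $8s/(\kappa W_j)+2\le ns/W_j$ values.

With that coordinate fixed, the listed labels form an antichain in a grid of dimension $m-1$ and side $n$. There are at most $n^{m-2}$ of them. So level $j$ has at most $msn^{m-1}/W_j$ remaining hypotheses, each of width at most $W_j$. Summing over the $L$ levels and dividing by $N$, they contribute at most $ms$.

Now use Lemma 3 and $Z_{[m]}^2\le N\,\mathbb E_t\zeta_t^2$:
$$\mathbb E_t\Delta(\pi_t)\le(m+2)s+\frac{2\varepsilon+6\,\mathbb E_t\zeta_t}\kappa=O\Big(\frac m\kappa\Big(\varepsilon+\sqrt{N\,\mathbb E_t\zeta_t^2}\Big)\Big).$$
Since $N=L(17/\kappa)^{m-1}$, summing as in Section A.1 proves the claim. ∎

### A.3. Supporting Lemmas

**Lemma 1 (Agreement).** *All $f,f'\in\mathcal F$ satisfy $v_f\le v_{f'}+(w_{f'}+\varepsilon)\mathbf 1$. Within a level, each label coordinate takes at most $n$ values, and the list has at most $N$ entries. On $\mathcal E_t$, every $f\in\mathcal F$ has $u_f\le s$ and $\Delta(\pi_f)\le w_f+s$.*

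*Proof.* Let $Q$ be the model of $f$. Then
$$v_f\le J_Q^\star+\varepsilon\mathbf 1\le J_Q(\pi_{f'})+\varepsilon\mathbf 1\le v_{f'}+(w_{f'}+\varepsilon)\mathbf 1 .$$

A nonempty level $j$ has $\varepsilon<W_j$, so its promised costs differ by at most $2W_j$ in each coordinate. Each label coordinate thus takes at most $16/\kappa+1\le n$ values. Two labels that agree in all but one coordinate are comparable, so each level has at most $n^{|I|-1}$ minimal labels.

Taking $f'=f^\circ$ and using $v^\circ\le J^\star+\varepsilon\mathbf 1$ gives $v_f\le J^\star+(w^\circ+2\varepsilon)\mathbf 1$. Together with $J(\pi_f)\le v_f+w_f\mathbf 1$, this yields the last two claims. ∎

**Lemma 2 (Error inside the envelope).** *Every informative $f$ has $\zeta(\pi_f)\ge\kappa w_f/6$.*

*Proof.* Write $\zeta$, $p$ and $J_K$ for the quantities of $\pi_f$, and fix $i\in[m]$. Let $X$ be coordinate $i$ of the score. Let $X'$ equal $1$ if the trajectory exits and $X$ otherwise. Both are $[0,1]$-valued functions of the stopped trajectory.

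Every $Q\in\mathcal P$ satisfies $\mathbb E_QX\le J_Q^i(\pi_f)\le\mathbb E_QX'$. Also $\mathbb E_PX=J_K^i$ and $\mathbb E_PX'\le J_K^i+p$. Hence, for all $Q\in\mathcal P_t$,
$$J_K^i-\zeta\le J^i_Q(\pi_f)\le J_K^i+p+\zeta .$$

This shows $w_f\le p+2\zeta$ and $J_K\le v_f+\zeta\mathbf 1$. The latter and Definition 1 give $\kappa p\le u_f+\zeta$. So $\kappa w_f\le u_f+3\zeta\le\kappa w_f/2+3\zeta$. ∎

**Lemma 3 (The list detects error).** *On $\mathcal E_t$, we have $s\le R$ and $W\le4R/\kappa$, where $R=(19\varepsilon+12Z_I)/\kappa$.*

*Proof.* First suppose $W>4s/\kappa$. Then $W>\varepsilon$, so level $0$ is nonempty. A listed $f$ in that level has $\kappa w_f/2>\kappa W/4>s\ge u_f$, so it is informative. Lemma 2 gives $Z_I\ge\kappa W/12$. Thus $s\le W\le R$, which proves both claims.

Now suppose $W\le4s/\kappa$. It suffices to show $s\le R$, which is immediate if $w^\circ\le16\varepsilon/\kappa$.

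Otherwise $w^\circ>\varepsilon$ and $s<2w^\circ$, so $W<2^Lw^\circ$. Hence $f^\circ$ belongs to some level $j$. The list contains an $f$ from that level whose label is at most that of $f^\circ$. For $i\in I$ we have $v_f^i\le v^{\circ,i}+\kappa W_j/8$. Since $2\varepsilon<\kappa w^\circ/8\le\kappa W_j/8$,
$$u_f\le2\varepsilon+\kappa W_j/8\le\kappa W_j/4<\kappa w_f/2 .$$
So $f$ is informative, and $w_f>w^\circ/2$. Lemma 2 gives $w^\circ\le12Z_I/\kappa$, and hence $s\le R$. ∎

**Lemma 4 (Concentration).** *With probability at least $1-1/T$, the events $\mathcal E_1,\dots,\mathcal E_T$ all hold.*

*Proof.* We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

Let $Y_t\in[0,h]$ be adapted, with conditional means $\bar Y_t$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_t(\bar Y_t/2h-Y_t/h)$ is a supermartingale. So with probability at least $1-e^{-\ell}$, all partial sums satisfy
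$$\textstyle\sum_t\bar Y_t\le2\sum_tY_t+2h\ell.\tag{2}$$

*Finite class.* Fix $Q$, and let $\Lambda_Q$ be the likelihood ratio of $Q$ to $P$ on the observed transitions. Let $Y_t\in[0,H]$ be the sum of $\delta_Q(z)^2$ along episode $t$.

Any two distributions satisfy $\sum\sqrt{pq}\le\sqrt{1-\mathrm{TV}^2}\le e^{-\mathrm{TV}^2/2}$. Hence both $\Lambda_Q$ and $\sqrt{\Lambda_Q}\exp(\frac12\sum_tY_t)$ are supermartingales. Apply Ville's inequality to both, apply (2), and take a union bound over $Q$. The failure probability is at most $3|\mathcal P|e^{-\ell}=1/T$.

The first supermartingale gives $P\in\mathcal P_t$. For $Q\in\mathcal P_t$ we have $\ln\Lambda_Q\ge-\ell$, so the second gives $\sum_{t'<t}Y_{t'}\le3\ell$. By (2), with means conditioned on the past, $x_{t'}$ and $\pi_{t'}$,
$$\sum_{z\in K}D_t(z)\delta_Q(z)^2\le\sum_{t'<t}\bar Y_{t'}\le6\ell+2H\ell\le\beta_K .$$

*Tabular class.* By Hoeffding's inequality, $P$ violates the constraint for a given pair, sample size and set of size $k\ge1$ with probability at most $e^{-2k\ell}$. The union bound is $SAT\sum_{k\ge1}(Se^{-2\ell})^k\le1/(2T)$. Applying (2) to visit indicators gives $D_t(z)\le2n_t(z)+2\ell$ for all $z$ and $t$, except with probability $SAe^{-\ell}=1/(2T)$.

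The distance $\mathrm{TV}(\widehat P_t(\cdot|z),Q(\cdot|z))$ is attained on a subset of the empirical support. For $z\in K$, that support has size at most $b$. So every $Q\in\mathcal P_t$ has $\delta_Q(z)^2\le\min\{1,4b\ell/n_t(z)\}$, and therefore $D_t(z)\delta_Q(z)^2\le10b\ell$. Sum over $z\in K$. ∎

**Lemma 5 (Coverability potential).** *We have $\sum_{t\le T}\mathbb 1\{\mathcal E_t\}\zeta_t^2\le4C_K(1+\beta_K\ln T)$.*

*Proof.* Couple the trajectories under $P$ and $Q$ one step at a time. Their stopped versions can first differ only after a pair visited before the exit. Hence $\zeta_t\le\max_{Q\in\mathcal P_t}\sum_{z\in K}d_t(z)\delta_Q(z)$.

Ignore pairs with $\mu(z)=0$, and define
$$U_t=\sum_{z:\,D_t(z)<\mu(z)}d_t(z),\qquad V_t=\sum_{z:\,D_t(z)\ge\mu(z)}\frac{d_t(z)^2}{D_t(z)} .$$
On $\mathcal E_t$, Cauchy–Schwarz and $\zeta_t\le1$ give $\zeta_t\le\min\{1,U_t\}+\sqrt{\beta_KV_t}$. Thus $\zeta_t^2\le2U_t+2\beta_KV_t$.

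Since $d_t\le\mu$, we have $\sum_tU_t\le2C_K$. When $D_t(z)\ge\mu(z)$, the inequality $y\le2\ln(1+y)$ on $[0,1]$ gives
$$\frac{d_t(z)^2}{D_t(z)}\le2\mu(z)\ln\frac{D_{t+1}(z)}{D_t(z)} .$$
This telescopes, and $D_{T+1}(z)\le T\mu(z)$. So $\sum_tV_t\le2C_K\ln T$. ∎

## B. Proofs of the Lower Bounds and Separations

Unless stated otherwise, states have one action and costs are zero. In each construction, the last layer has a *good* state of cost $0$ and a *bad* state of cost $\frac12\mathbf 1$.

### B.1. Proof of Theorem 2(b)

**Construction.** Let $G$ be a largest subset of $\{1,\dots,1/(4\kappa)\}^m$ with constant coordinate sum. Then $(4\kappa)^{-(m-1)}/m\le|G|\le\kappa^{-(m-1)}$. Put
$$\alpha=\frac{\sqrt{|G|C/T}}{64\kappa},\qquad B=\Big\lfloor\frac C{4\alpha}\Big\rfloor .$$
The assumptions on $T$ and $C$ give $\alpha\le\kappa^2$ and $B\ge C/(8\alpha)\ge\kappa^{-2}$.

We first describe a null kernel $P_0$.

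1. The root moves to a hub with probability $\alpha$, and to a free chain otherwise.
2. The hub has actions $(g,a)\in G\times[B]$ of cost $\kappa g$. Each leads to one of two states of its own, a toll state and a free state, with probability $1/2$ each.
3. Each of these states has actions $y\in[B]$, all leading to the bad state. At toll states they cost $\frac14\mathbf 1$.

For $\theta=(g,a,y)$, the kernel $P_\theta$ makes two changes. The toll probability of $(g,a)$ becomes $1/2-4\kappa$, and action $y$ at both states of $(g,a)$ leads to the good state. The class is $\{P_\theta\}$. Its size is $|G|B^2\le256\kappa^2CT\le T^2$.

Under $P_\theta$, playing $(g,a)$ and then $y$ is optimal for all costs, with
$$J^\star=\alpha\big(\kappa g+(\tfrac18-\kappa)\mathbf 1\big).$$
Every other hub action loses at least $\alpha/4$ in each coordinate.

**Envelope.** Let $K$ contain the root, the chain, the last layer, the hub actions $(g,\cdot)$, and all actions at the two states of $(g,a)$. Then $C_K\le4+2\alpha B\le C$. Policies that choose $(g,a)$ never exit. The others exit with probability $\alpha$, in one of two ways.

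- A policy that chooses $g'\ne g$ exits at the hub, where $\varphi=\kappa g'+(\frac18-\kappa)\mathbf 1$. Some coordinate has $g'_i\ge g_i+1$, so $J_K^i-J^{\star,i}\ge\alpha\kappa$.
- A policy that chooses $(g,a')$ with $a'\ne a$ exits in layer 3. It has $J_K=\alpha(\kappa g+\frac18\mathbf 1)=J^\star+\alpha\kappa\mathbf 1$.

So $K$ is an $([m],\kappa)$-envelope.

**Regret.** Let $E_\theta$ be the event that at most $T/2$ of the learner's policies choose $(g,a)$, and that $y$ is never executed at the states of $(g,a)$.

Let $P'_\theta$ make only the first of the two changes. It differs from $P_\theta$ only at pairs that are not executed on $E_\theta$, so the two kernels give $E_\theta$ the same probability. Each execution of $(g,a)$ adds $-\frac12\ln(1-64\kappa^2)\le64\kappa^2$ to the KL divergence of the interaction under $P_0$ from that under $P'_\theta$.

The hub is visited $\alpha T$ times in expectation. Put $\bar n=\alpha T/(|G|B)$, and note that
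$$\bar n\le\frac{8\alpha^2T}{|G|C}=\frac1{512\kappa^2}.$$
Now average over $\theta$. Under $P_0$, the first condition of $E_\theta$ fails with average probability at most $1/(|G|B)\le1/256$. The second fails with average probability at most $\bar n/B\le1/512$. By Pinsker's and Jensen's inequalities, the average total variation distance between the interactions under $P_0$ and $P'_\theta$ is at most $\sqrt{32\kappa^2\bar n}\le1/4$.

Hence some $\theta$ has $\Pr_\theta(E_\theta)\ge1/2$. For that $\theta$,
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac12\cdot\frac T2\cdot\frac\alpha4=\frac{\sqrt{|G|CT}}{1024\,\kappa}.$$
The lower bound on $|G|$ finishes the proof. ∎

### B.2. Proof of Theorem 3

**Construction.** The root has actions $0,1,\dots,m$. A *safe* chain runs through layers $2,\dots,H$, and its first state costs $\frac38\mathbf 1$. For each $i\in[m]$ there is a complete binary tree, with its top in layer $2$ and its $2^{H-3}$ leaves in layer $H-1$. The two actions at an inner node lead to its children. Both actions at the top of tree $i$ cost $\frac12e_i$, where $e_i$ is the $i$-th unit vector.

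Under $P_\sigma$, action $0$ leads to the safe chain, action $a\ge1$ leads to tree $a+\sigma\pmod m$, and every leaf leads to the bad state. All actions inside a tree tie. Action $0$ beats every other root action by at least $1/8$ in every coordinate. So $P_\sigma$ is aligned.

**Part (a).** Let $K$ consist of the root actions and the safe chain, so $|K|=m+H$. A policy that enters tree $i$ has $J_K^i\ge\frac12=J^{\star,i}+\frac18$. Thus $K$ is an $([m],\frac18)$-envelope. Apply the second bound of Theorem 1 with $b=1$, $\Delta_{\min}=5/8$ and $\ell=O(H+\ln(mT))$.

**Part (b).** Let $r=(r^1,\dots,r^{m-1})$ encode the task. Let $r_0$ be its value on the trajectory that takes action $0$ and follows the safe chain.

Fix a root action $a\in[m]$ and a leaf position $y$. Let $\tau(a,i,y)$ be the trajectory that takes $a$, descends tree $i$ to leaf $y$, and ends in the good state. Put
$$\rho_i=r(\tau(a,i,y))-r_0\in\mathbb R^{m-1}.$$

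*Step 1: for $i\ne i'$, the vector $\rho_i+\rho_{i'}$ is nonnegative and nonzero.* Consider the kernel in which $a$ leads to trees $i$ and $i'$ with probability $1/2$ each, and all other root actions lead to the safe chain. Leaf $y$ of these two trees leads to the good state, and all other leaves lead to the bad state.

Taking $a$ and heading for $y$ costs $\frac14(e_i+e_{i'})$, which is below $3/8$ in every coordinate. So this kernel is aligned, and every optimal policy behaves in this way. By Definition 2, this behavior maximizes every $r^j$, and action $0$ does not maximize all of them. The difference between their expected rewards is $\frac12(\rho_i+\rho_{i'})$, which proves the claim.

*Step 2: some $\rho_i$ is nonnegative and nonzero.* By Step 1, each of the $m-1$ coordinates is negative for at most one of the $m$ vectors. Hence some $\rho_i$ is nonnegative. If it is zero, Step 1 shows that any other $\rho_{i'}$ is nonnegative and nonzero.

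*Step 3: one kernel has many leaves worth checking.* For each $(a,y)$, choose $i$ as in Step 2 and assign $(a,i,y)$ to the shift $\sigma=i-a\pmod m$. There are $m2^{H-3}$ pairs $(a,y)$, so some $\sigma$ receives at least $2^{H-3}$ triples. These triples name distinct leaves. Fix this $\sigma$, which depends only on $r$.

*Step 4: each of these leaves must be checked.* Take one of the triples, and let $P'$ be $P_\sigma$ with that leaf redirected to the good state. Since $P_\sigma$ is aligned and action $0$ is its only optimal root action, every trajectory of $P_\sigma$ has reward vector at most $r_0$.

The only new trajectory under $P'$ is $\tau(a,i,y)$, with reward vector $r_0+\rho_i$. So the rewards $r^j$ have a common optimal policy under $P'$, and every such policy visits this leaf. A learner that solves $r$ in $T$ episodes therefore visits the leaf with probability at least $1/2$ under $P'$. Until the first such visit, its interaction has the same law under $P_\sigma$. It thus visits the leaf with probability at least $1/2$ under $P_\sigma$ as well.

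An episode visits at most one leaf. Under $P_\sigma$, the learner therefore enters a tree in at least $2^{H-4}$ episodes in expectation. Each of them loses at least $1/8$ under every given cost. ∎

### B.3. Proof of Proposition 4

The root has $A$ actions. A uniformly random action $a^\star$ leads to the good state, and its cost is uniform on $U=[0.2,0.3]^m$. The other actions lead to the bad state, and their costs are independent and uniform on $V=[0,0.5]^m\setminus[0,0.4)^m$.

Each wrong action loses at least $0.2$ in every coordinate. Its immediate cost also exceeds $J^\star$ by at least $0.1$ in some coordinate. So $a^\star$ and the good state form an $([m],\frac1{16})$-envelope of size $2$, and Theorem 1 gives the upper bound.

For the lower bound, choose $\xi\in\ker M$ with $\max_i\xi_i=\|\xi\|_\infty=0.2$. Then $U+\xi\subseteq V$, and the uniform density on $U+\xi$ is at most $5^m$ times the uniform density on $V$. Since $M\xi=0$, the law of the displayed cost of $a^\star$ is at most $5^m$ times that of a wrong action.

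Compare with a null environment in which all $A$ actions are wrong. Given the displayed costs, the feedback is the same until $a^\star$ is first played. Hence
$$\Pr(a^\star\text{ is played})\le\frac{5^m}A\sum_a\Pr\nolimits_{\rm null}(a\text{ is played})\le\frac{5^mT}A\le\frac12 .$$
The expected regret is therefore at least $\frac12\cdot0.2\,T=T/10$. ∎
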